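\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inner}[2]{\left\langle #1,#2\right\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Neg}{neg}
\DeclareMathOperator{\diag}{diag}

\title{Negative Curvature Bounds the Training Error of High-Frequency\\
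Sine Networks up to the Interpolation Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Second-order optimizers fit sinusoidal networks that have barely more
parameters than samples, although their losses are rich in saddles. We
prove that, in two models of such networks, second-order stationarity
forces a vanishing training error. Let the network have $n$ trainable
parameters, a last sine layer of width $m$, and a fixed linear output
layer. Let there be $N$ samples, with $N/n$ bounded away from $0$ and
$1$, and let the targets be bounded by a small constant multiple of
the output scale. With high probability, uniformly over the targets and
over a region of polynomial radius, the total squared error is at most
a constant times the sum of the magnitudes of the negative Hessian
eigenvalues, plus $nm^{-1/10}$.
The first model is a two-layer network on $d$-dimensional Gaussian
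inputs, with $(\log n)^{25}\le m\le\sqrt d$, at weights whose
pre-activations have covariance at least $2\log m$. The second is a
network of fixed depth on generic inputs of any dimension, at
sufficiently high frequency, with all hidden matrices counted in $n$.
The last sine layer is never linearized, the output is not centered,
and its scale does not grow. Consequently, adaptive cubic
regularization with a small proximal term reaches mean squared error
$\mathcal O(m^{-1/10})$ from a random high-frequency initialization in
polynomially many steps. Its blockwise variant does the same when one
cross-block step is added per sweep. We do not prove exact
interpolation.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Sinusoidal networks \citep{sitzmann2020,liu2024} are used as implicit
neural representations, where the aim is to store a signal in few
weights. \citet{podorozhny2026} trains one with $198{,}915$ parameters
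on $172{,}800$ pixel values, using a blockwise adaptive cubic
regularization scheme (ARC-block), and reports a peak signal-to-noise
ratio of $133.5$\,dB. He also measures a Hessian spectrum that is
$81\%$ negative at initialization. His analysis ends at approximate
second-order stationarity. He argues that nothing stronger should be
expected, because saddles rule out a bound on the loss in terms of the
gradient.

This paper shows that, for high-frequency sine networks, the loss can
be bounded in terms of the \emph{negative curvature} instead. The bound
holds at every fixed ratio of samples to parameters below one, up to an
error that vanishes with the width. It turns a second-order
stationarity guarantee into a global one.

\par\noindent\textbf{Global guarantees in the kernel regime.}
Most convergence proofs keep the network close to its linearization
\citep{chizat2019}. On random high-dimensional inputs, this approach
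works once $n$ exceeds $N$ by a polylogarithmic factor, for two layers
\citep{montanari2022} and for deep networks \citep{bombari2022}. The
training result of the latter paper duplicates the last hidden layer to
cancel the initial output, and then enlarges the output weights. For
neural fields, including sine networks, \citet{saratchandran2024}
require a layer of width between $N$ and $N^{5/2}$, depending on depth
and initialization.

\par\noindent\textbf{Landscape results.}
Spurious minima can be excluded, under nondegeneracy conditions, when
one layer has about $N$ neurons \citep{nguyen2017}. They can also be
excluded for quadratic activations \citep{soltanolkotabi2019,ge2019}.
\citet{soudry2016} reach one weight per sample for piecewise linear
networks with multiplicative noise. Their result covers only
differentiable local minima and gives no quantitative bound for an
optimizer. A relation between the loss and the negative Hessian
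spectrum was observed by \citet{dauphin2014}, and derived under
random matrix assumptions by \citet{pennington2017}.

\par\noindent\textbf{Inspiration: Hessian descent on random equations.}
The closest work is that of \citet{montanari2023,montanari2024}, which
builds on \citet{subag2021}. They solve systems of independent Gaussian
random equations by following negative curvature. We take two ideas
from them. One restricts the Hessian to directions that leave the
equations unchanged to first order, and one proves a spectral estimate
strong enough for a union bound over all points. The first idea also
appears in the jamming argument of \citet{geiger2019}. For Gaussian
equations the restricted Hessian is a shifted Gaussian orthogonal
matrix. In a network it is a structured matrix built from the same
inputs as the Jacobian, and this dependence is the difficulty we
address.

\par\noindent\textbf{Approach.}
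Twice the negative mass of a symmetric matrix equals its nuclear norm
minus its trace. We estimate both on the kernel of the Jacobian. Since
$\sin''=-\sin$, the trace is a negative multiple of the squared error,
up to a term involving the targets. This requires the kernel to meet
all neurons almost equally, which we prove. The nuclear norm then
absorbs the target term. Both estimates use the reflection
$z\mapsto-z$ of a single phase, which flips its sine and keeps its
cosine. Given the Jacobian, $Nm$ independent signs therefore remain.
This is far more randomness than a union bound over $n$ parameters
uses.

\subsection{Contributions}

All results assume $\eta n\le N\le(1-\eta)n$ for a fixed $\eta>0$, a
fixed output layer, and targets bounded by a small constant.

\begin{itemize}[leftmargin=2em,itemsep=2pt]
\item \textbf{Curvature domination for two layers.} On Gaussian inputs,
with $(\log n)^{25}\le m\le\sqrt d$, the loss is bounded by the negative
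Hessian mass plus $nm^{-1/10}$. This holds at every polynomially bounded
weight matrix whose pre-activations have covariance at least $2\log m$
(Theorem~\ref{thm:shallow}).
\item \textbf{Curvature domination at any fixed depth.} The same
inequality holds on generic inputs of any dimension, at sufficiently
high frequency (Theorem~\ref{thm:deep}). Each hidden matrix may have
fewer than $N$ entries.
\item \textbf{A global guarantee for cubic regularization.} With a
proximal term and one cross-block step per sweep, ARC-block reaches
vanishing mean squared error in polynomially many steps
(Theorem~\ref{thm:alg}). We know of no earlier guarantee of this kind
for a real-valued network that covers every ratio $N/n<1$ without
linearizing the network.
\end{itemize}

\section{Background}
\label{sec:background}

\subsection{Problem setting}

Given inputs $x_1,\dots,x_N$ and targets $y\in\R^N$, we minimize
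\[
f(\theta)=\tfrac12\norm{r(\theta)}^2,\qquad
r_i(\theta)=\Phi_\theta(x_i)-y_i,\qquad
\Phi_\theta(x)=\sqrt{2/m}\,\sum_{j=1}^m\sin z_j(\theta,x),
\]
over $\theta\in\R^n$. Here $z(\theta,x)\in\R^m$ is the vector of
pre-activations, or phases, of the last hidden layer. The output has
variance one when the phases are independent and uniform. Throughout,
$\eta\in(0,\frac12)$ is fixed and
\begin{equation}
\eta n\le N\le(1-\eta)n .
\label{eq:ratio}
\end{equation}
Biases are arbitrary and fixed, and they absorb any signs in the output
layer.

\par\noindent\textbf{The shallow model.}
The inputs are independent $\mathcal N(0,I_d/d)$ vectors,
$\theta=W\in\R^{m\times d}$, and $z=Wx+b$. Thus $n=md$. We assume
$(\log n)^{25}\le m\le\sqrt d$ and consider the region
\[
\mathcal W=\bigl\{W:\ WW^\top/d\succeq2(\log m)I,\quad
\norm{W}_F\le n^{10}\bigr\}.
\]
The matrix $WW^\top/d$ is the covariance of the phases.

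\par\noindent\textbf{The deep model.}
The inputs are deterministic points of $\R^d$, $d\ge1$. They are
\emph{rationally independent}, meaning that $\sum_ik_ix_i\ne0$ for every
nonzero $k\in\mathbb Z^N$. Almost every point set has this property, and
Remark~\ref{rem:grid} treats pixel grids. For a fixed $B\ge1$ and a
frequency $\omega$, the layers have width $m$ and are given by
\[
a_0=\sin(\omega W_0x+b_0),\qquad
a_\ell=\sin(\omega W_\ell a_{\ell-1}+b_\ell)\quad(1\le\ell<B),\qquad
z=\omega W_Ba_{B-1}+b_B .
\]
The matrix $W_0$ has independent $\mathcal N(0,1)$ entries and is frozen.
The hidden matrices start at $W_\ell^0$, with independent
$\mathcal N(0,2/m)$ entries, and are written as
\begin{equation}
W_\ell=W_\ell^0+\sqrt{2/(Bm)}\;\omega^{-(B-\ell+1)}\,\Theta_\ell,\qquad
\theta=(\Theta_1,\dots,\Theta_B).
\label{eq:scaling}
\end{equation}
Thus $n=Bm^2$. The factor in \eqref{eq:scaling} is one scalar per
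tensor, chosen so that all layers act on the output at the same scale.

\par\noindent\textbf{Notation.}
We write $\norm{\cdot}$ for Euclidean and operator norms and
$\norm{\cdot}_*$ for the nuclear norm. The \emph{negative mass} of a
symmetric matrix is
\begin{equation}
\Neg(H)=\sum_k\max\{-\lambda_k(H),0\}
=\tfrac12\bigl(\norm{H}_*-\tr H\bigr)
=\max_{0\preceq Z\preceq I}\bigl(-\tr ZH\bigr).
\label{eq:neg}
\end{equation}
By the last expression, compression to a subspace cannot increase it.
Constants $c,C>0$ may change from line to line. They depend only on
$\eta$, on $B$, and on the constant $C_0$ of Section~\ref{sec:kernel}.

\subsection{The cubic step}

Let $s$ minimize
$\mathcal M(s)=\inner{g}{s}+\frac12\inner{Hs}{s}+\frac M6\norm{s}^3$
over a subspace $V$. Then \citep{nesterov2006,cartis2011}
\begin{equation}
-\mathcal M(s)\ge\tfrac M{12}\norm{s}^3,\qquad
\inner{Hv}{v}+\tfrac M2\norm{s}\ge0\quad\text{for every unit }v\in V.
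\label{eq:cubic}
\end{equation}

\section{Curvature Domination}
\label{sec:theory}

This section states the landscape results. All proofs are in
Appendix~\ref{app:proofs}.

\subsection{The inequality}

We say that $f$ is \emph{curvature dominated} at $\theta$, with constant
$C$, if
\begin{equation}
\norm{r(\theta)}_1+\norm{r(\theta)}^2\;\le\;
C\,\Neg\bigl(\nabla^2f(\theta)\bigr)+n\,m^{-1/10}.
\label{eq:cd}
\end{equation}

\begin{theorem}[Shallow model]
\label{thm:shallow}
There are $Y\in(0,1]$ and $C$, depending only on $\eta$, with the
following property. In the shallow model under \eqref{eq:ratio}, with
probability tending to one as $d\to\infty$, inequality \eqref{eq:cd}
holds simultaneously for all $y\in[-Y,Y]^N$ and all $W\in\mathcal W$.
\end{theorem}

\begin{theorem}[Deep model]
\label{thm:deep}
There are $Y\in(0,1]$, $C$, and a sequence $\pi_m\to0$, depending only
on $\eta$ and $B$, with the following property. In the deep model under
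\eqref{eq:ratio} there is a threshold $\omega_0$, which may depend on
the architecture and the inputs, such that for each $\omega\ge\omega_0$,
with probability at least $1-\pi_m$ over the initialization,
\eqref{eq:cd} holds simultaneously for all $y\in[-Y,Y]^N$ and all
$\norm{\theta}\le n^{10}$.
\end{theorem}

In either region, for every $\lambda\ge0$,
\begin{equation}
\nabla^2f(\theta)\succeq-\lambda I
\quad\Longrightarrow\quad
\frac1N\norm{r(\theta)}^2\le\frac{C\lambda+m^{-1/10}}{\eta}.
\label{eq:sosp}
\end{equation}
In particular, every local minimum in the region has vanishing mean
squared error. No condition on the gradient is needed, and the targets
may be chosen after seeing the inputs and the initialization. Since $Y$
is a constant, targets in any fixed bounded range are covered after
multiplying the output layer by a constant.

\subsection{The Hessian on the kernel of the Jacobian}
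\label{sec:kernel}

Both theorems follow from an estimate at a single point, whose failure
probability is small enough for a union bound. In it, $z_i\in\R^m$
stands for the phases of sample $i$, and $A_i\in\R^{m\times n}$ for
their derivative with respect to the parameters. Put
\begin{equation}
\begin{gathered}
F_i=\sqrt{2/m}\sum_j\sin z_{ij},\qquad r=F-y,\qquad
\phi_i=\sqrt{2/m}\,A_i^\top\cos z_i,\\
H=\sum_i\phi_i\phi_i^\top-\sqrt{2/m}\sum_ir_i\,A_i^\top\diag(\sin z_i)A_i .
\end{gathered}
\label{eq:hess}
\end{equation}
When the phases are affine in $\theta$, the $\phi_i$ are the rows of the
Jacobian and $H=\nabla^2f$.

\begin{assumption}
\label{ass:rows}
Condition \eqref{eq:ratio} holds and $(\log n)^{25}\le m\le\sqrt n$. The
matrices $A_i$ are independent. The $z_{ij}$ are independent, uniform
modulo $2\pi$, and independent of the $A_i$. For every $i$ and every
symmetric $Q$,
\begin{equation}
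\Pp\Bigl(\bigl|\phi_i^\top Q\phi_i-\tfrac1n\tr Q\bigr|>m^{-1/5}\norm{Q}\Bigr)
\le\exp(-m^{1/4}).
\label{eq:quad}
\end{equation}
\end{assumption}

Let $A_{ij}\in\R^n$ be row $j$ of $A_i$. Let $A_S$ stack the $A_i$ with
$i\in S$, let $A$ stack all of them, and put $\nu=\lceil n/m\rceil$. For
a constant $C_0$, let $\mathcal R$ be the event that
\begin{equation}
\max_i\norm{A_i}\le C_0,\quad \norm{A}^2\le C_0m,\quad
\norm{A_S}^2\le C_0\log n,\quad
\sum_{i\in S}\sum_j\bigl|\norm{A_{ij}}^2-1\bigr|\le nm^{-1/5}
\label{eq:reg}
\end{equation}
for all sets $S$ of $\nu$ samples.

\begin{proposition}[Estimate at one point]
\label{prop:point}
There are $Y\in(0,1]$ and $C$, depending only on $\eta$ and $C_0$, such
that the following holds under Assumption~\ref{ass:rows} for large $n$.
Outside an event of probability at most $e^{-15n\log n}$, the event
$\mathcal R$ implies
\[
\norm{r}_1+\norm{r}^2\le C\Neg(H)+\tfrac12nm^{-1/10}
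\qquad\text{for all }y\in[-Y,Y]^N .
\]
\end{proposition}

In both models, one event of high probability implies $\mathcal R$ at
all points at once. So $\mathcal R$ does not enter the union bound.

\section{ARC-block with a Cross-Block Step}
\label{sec:algorithm}

The curvature certificate of \citet{podorozhny2026} concerns the
diagonal blocks, and it loses the norm of the off-block Hessian.
Inequality \eqref{eq:sosp} concerns the full Hessian, so we add one step
per sweep that may cross blocks. We also add a proximal term,
\[
f_\eps(\theta)=f(\theta)+\tfrac\eps2\norm{\theta-\theta_0}^2,
\]
which keeps every monotone method inside the region of
Section~\ref{sec:theory}.

\begin{algorithm}[h]
\caption{Blockwise sweeps with one cross-block cubic step}
\label{alg:main}
\begin{algorithmic}[1]
\State $\theta\gets\theta_0$;\quad $M\gets1$
\Loop
\State apply any blockwise sweep, with any subsolver, that does not
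increase $f_\eps$
\State $g\gets\nabla f_\eps(\theta)$;\quad $H\gets\nabla^2f_\eps(\theta)$
\If{$H\succeq-\eps I$} \Return $\theta$ \EndIf
\State choose a subspace $V$ containing a unit vector $v$ with
$\inner{Hv}{v}\le-\eps/2$
\State $s\gets$ a minimizer of $\mathcal M$ over $V$
\While{$f_\eps(\theta)-f_\eps(\theta+s)<-\mathcal M(s)/10$}
\State $M\gets2M$;\quad recompute $s$
\EndWhile
\State $\theta\gets\theta+s$;\quad optionally $M\gets\max\{M/2,1\}$
\EndLoop
\end{algorithmic}
\end{algorithm}

The subspace $V$ may be a Krylov subspace augmented by an approximate
lowest eigenvector. With an empty sweep and $V=\R^n$,
Algorithm~\ref{alg:main} is ordinary adaptive cubic regularization.

\begin{theorem}[Global guarantee]
\label{thm:alg}
Let $m^{-1/10}\le\eps\le1$. In the setting of Theorem~\ref{thm:shallow},
let $\theta_0$ have independent $\mathcal N(0,\omega^2)$ entries with
$m\le\omega\le n$. In the setting of Theorem~\ref{thm:deep}, let
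$\theta_0=0$ and let $\omega$ be sufficiently large. With probability
tending to one, for every $y\in[-Y,Y]^N$, Algorithm~\ref{alg:main} stops
after $\mathcal O(nm^2\eps^{-3})$ sweeps and cross-block trials, at a
point with $\norm{r}^2/N\le C\eps$.
\end{theorem}

\section{Conclusion and Limitations}

In the two models studied here, a point whose error is well above the
floor has negative Hessian mass proportional to that error, as long as
there are more parameters than samples by a constant factor. Such a
loss is necessarily rich in negative curvature, and a method that uses
this curvature cannot stop at a large error.

The results are asymptotic and leave a floor of order $m^{-1/10}$ on the
mean squared error. They do not explain the final convergence to
machine precision seen in experiments. The output layer is fixed, and
the activation is the plain sine, not the variable-periodic one of
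\citet{liu2024}. We give no bound on $\omega_0$ in the deep model, and we
expect our argument to need a value at least exponential in the width.
In that limit the lower layers act linearly on the last phases, while
the last sine layer remains fully nonlinear. We do not know whether the
cross-block step can be dropped.

\section*{Reproducibility Statement}

The paper contains no experiments. Apart from \eqref{eq:cubic} and
textbook probability, the proofs use only the five inequalities stated
at the start of Appendix~\ref{app:proofs}.

\appendix

\section{Deferred Proofs}
\label{app:proofs}

We use the following results. See \citet{vershynin2018} for (T1)--(T3),
\citet{boucheron2013} for (T4), and \citet{talagrand1995} for (T5).

\begin{enumerate}[label=(T\arabic*),leftmargin=3em,itemsep=1pt]
\item (Hanson--Wright.) Let $v\in\R^k$ have independent centered
coordinates of sub-Gaussian norm at most $C/\sqrt k$. If $\norm{Q}\le C$
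and $0<t\le1$, then $\Pp(|v^\top Qv-\E v^\top Qv|>t)\le2e^{-ckt^2}$.
\item A $k\times l$ matrix with independent centered entries of
sub-Gaussian norm at most $C$ has norm at most $C(\sqrt k+\sqrt l+t)$
with probability at least $1-2e^{-t^2}$. For standard Gaussian entries
and $k\le l$, its singular values lie in $\sqrt l\pm(\sqrt k+t)$ with
probability at least $1-2e^{-t^2/2}$.
\item An $L$-Lipschitz function of a uniform point of $[0,2\pi]^k$
deviates from its mean by more than $t$ with probability at most
$2e^{-ct^2/L^2}$.
\item (Efron--Stein.) For $\xi$ uniform on $\{\pm1\}^k$, we have
$\operatorname{Var}h(\xi)\le\frac14\sum_b\E(h(\xi)-h(\xi^b))^2$, where
$\xi^b$ is $\xi$ with coordinate $b$ flipped.
\item (Talagrand.) For nonempty $\mathcal C\subset\{\pm1\}^k$, we have
$\E\exp\bigl(\operatorname{dist}(\xi,\operatorname{conv}\mathcal C)^2/16\bigr)
\le1/\Pp(\mathcal C)$.
\end{enumerate}

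\subsection{Proof of Proposition~\ref{prop:point}}

Let $P$ be the orthogonal projection onto
$\{\phi_1,\dots,\phi_N\}^\perp$. For a pair $a=(i,j)$ define
\[
p_a=PA_a,\qquad q_a=\norm{p_a}^2,\qquad
\bar q=\tfrac1n\tr P\in[\eta,1],\qquad
\Delta_i=\frac1m\sum_j|q_{ij}-\bar q| .
\]
For $u\in\R^N$ put
\[
T(u)=\sqrt{2/m}\sum_iu_i\sum_j(\sin z_{ij})\,p_{ij}p_{ij}^\top .
\]
Then $PHP=-T(r)$, so \eqref{eq:neg} gives
\begin{equation}
2\Neg(H)\ge\norm{T(r)}_*+\tr T(r).
\label{eq:split}
\end{equation}
The first lemma shows that the numbers $q_a$ are nearly constant.

\begin{lemma}[The kernel meets all neurons equally]
\label{lem:flat}
Let $\beta=Cm^{-1/5}\log n$ with $C$ large enough. Outside an event of
probability at most $e^{-20n\log n}$, the event $\mathcal R$ implies
$\sum_{i\in S}\Delta_i\le\nu\beta$ for every set $S$ of $\nu$ samples.
\end{lemma}

\begin{proof}
Write $\alpha=m^{-1/5}$. Fix $S$ and signs $\sigma_a$ for
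$a\in S\times[m]$, and put $Q=\sum_a\sigma_aA_aA_a^\top$. Then
$\norm{Q}\le\norm{A_S}^2$. Reveal the samples one at a time, those of
$S$ first, and relabel them in this order. Let $P_t$ project onto
$\{\phi_1,\dots,\phi_t\}^\perp$. Let $k_t=\tr P_t\ge\eta n$ and
$\mu_t=\tr(P_tQ)/k_t$.

If $P_{t-1}\phi_t=0$, then $\mu_t=\mu_{t-1}$. Otherwise $P_t$ is obtained
by removing the direction $P_{t-1}\phi_t$, and
\begin{equation}
k_t(\mu_t-\mu_{t-1})=\mu_{t-1}
-\frac{\phi_t^\top P_{t-1}QP_{t-1}\phi_t}{\phi_t^\top P_{t-1}\phi_t}.
\label{eq:increment}
\end{equation}
The right side is always at most $2\norm{Q}$ in absolute value.

Call a step $t>\nu$ \emph{good} if
\[
\bigl|\phi_t^\top P_{t-1}\phi_t-k_{t-1}/n\bigr|\le\alpha
\quad\text{and}\quad
\bigl|\phi_t^\top P_{t-1}QP_{t-1}\phi_t-\mu_{t-1}k_{t-1}/n\bigr|\le\alpha\norm{Q}.
\]
At a good step, \eqref{eq:increment} is at most
$2\alpha\norm{Q}/(\eta-\alpha)$ in absolute value. Both $Q$ and $P_{t-1}$
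are determined by the earlier samples. By \eqref{eq:quad}, a step
$t>\nu$ therefore fails to be good with conditional probability at most
$2e^{-m^{1/4}}$. The probability of at least $\alpha n$ failures is at
most $2^N(2e^{-m^{1/4}})^{\alpha n}$.

There are at most $2^N\cdot2^{\nu m}\le2^{3n}$ choices of $S$ and
$\sigma$. The total failure probability is thus at most
$2^{5n}\exp(-nm^{1/20})$. This is below $e^{-20n\log n}$ for large $n$,
because $m^{1/20}\ge(\log n)^{5/4}$.

Outside this event, summing \eqref{eq:increment} and using
$\nu\le\alpha n$ gives $|\mu_N-\mu_0|\le C\alpha\norm{Q}$. Multiplying by
$k_N$, we obtain on $\mathcal R$, for all $S$ and $\sigma$,
\[
\Bigl|\sum_{a\in S\times[m]}\sigma_a\bigl(q_a-\bar q\norm{A_a}^2\bigr)\Bigr|
\le C\alpha n\log n .
\]
Choose each $\sigma_a$ to be the sign of the term it multiplies. Then
apply the last bound of \eqref{eq:reg} and divide by $m$.
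\end{proof}

Let $S^*$ consist of $\nu$ samples with the largest $\Delta_i$. Under
the conclusion of Lemma~\ref{lem:flat}, $\Delta_i\le\beta$ for every
$i\notin S^*$. Call sample $i$ \emph{typical} if $i\notin S^*$ and
$\frac1m\sum_j|\sin z_{ij}|\ge\frac12$. Since $\E|\sin z_{ij}|=2/\pi$,
Hoeffding's inequality shows that the second condition fails with
probability at most $e^{-m/30}$. Hence at most $2n/\sqrt m$ samples are
not typical, except with probability $2^Ne^{-n\sqrt m/30}\le e^{-20n\log n}$.

\emph{We now condition on all $A_i$ and all $\cos z_{ij}$.} These
determine $P$, the $p_a$, and the $|\sin z_a|$. We assume that
$\mathcal R$ holds, that the conclusion of Lemma~\ref{lem:flat} holds, and
that at most $2n/\sqrt m$ samples are not typical. Under this
conditioning,
\[
\sin z_a=\xi_a|\sin z_a|,
\]
where the $\xi_a$ are independent uniform signs. Probabilities in the
next three lemmas refer to these signs. Note that $q_a\le C_0^2$.

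\begin{lemma}[Trace]
\label{lem:trace}
With probability at least $1-e^{-20n\log n}$, every $u\in\R^N$ satisfies
\[
\bigl|\tr T(u)-\bar q\inner{u}{F}\bigr|\le C\sqrt n\,m^{-3/50}\norm{u}.
\]
\end{lemma}

\begin{proof}
The difference equals $\inner{u}{\rho}$, where
$\rho_i=\sqrt{2/m}\sum_j(\sin z_{ij})(q_{ij}-\bar q)$. By
Cauchy--Schwarz, $\rho_i^2\le2\sum_j(q_{ij}-\bar q)^2\le Cm\Delta_i$.
Hence $\sum_{i\in S^*}\rho_i^2\le Cm\nu\beta\le Cn\beta$.

For $i\notin S^*$, the $\rho_i$ are independent Rademacher sums whose
squared coefficients add up to at most $C\beta$. So
$\E\exp(\rho_i^2/(4C\beta))\le\sqrt2$. By Markov's inequality,
$\sum_{i\notin S^*}\rho_i^2\le C\beta n\log n$ with the stated
probability. Finally,
$\beta\log n\le Cm^{-1/5+2/25}=Cm^{-3/25}$.
\end{proof}

To bound the nuclear norm from below, we need a test matrix of norm at
most one. It must correlate with each sign $\xi_a$ in the direction
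$p_a$, and its quadratic form at $p_a$ must be small.

\begin{lemma}[Test matrix]
\label{lem:test}
For $0<\tau\le1$, let $G=m^{-1/2}\sum_b\xi_bp_bp_b^\top$ and
$h_a(\xi)=p_a^\top\sin(\tau G)\,p_a$. There is a constant $C_1\ge1$,
independent of $\tau$, such that
\[
\E\,\xi_ah_a\ge\tau m^{-1/2}\bigl(q_a^2-C_1\tau\bigr),\qquad
\E\,h_a^2\le C_1\frac{\log n}m .
\]
\end{lemma}

\begin{proof}
We first show that every $v\in\mathbb C^n$ satisfies
\begin{equation}
\sum_b|p_b^\top v|^2\le Cm\norm{v}^2,\qquad
\sum_b|p_b^\top v|^4\le C(\log n)\norm{v}^4 .
\label{eq:24}
\end{equation}
We may assume that $v=Pv$ is a unit vector, so that
$p_b^\top v=A_b^\top v$. The first bound is then part of \eqref{eq:reg}.
The second sum is at most $\sum_i\norm{A_iv}^4$. Its $\nu$ largest terms
contribute at most $C_0^3\log n$. Every other term has
$\norm{A_iv}^2\le C_0(\log n)/\nu$, so these contribute at most
$C_0^2m(\log n)/\nu$. Since $m\le\nu$, this proves \eqref{eq:24}.

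Let $G^b$ be $G$ with $\xi_b$ flipped. Then
$G-G^b=2\xi_bm^{-1/2}p_bp_b^\top$, and Duhamel's formula gives
\begin{equation}
h_a(\xi)-h_a(\xi^b)=\frac{2\tau\xi_b}{\sqrt m}\operatorname{Re}\int_0^1
\bigl(p_b^\top e^{\ii t\tau G}p_a\bigr)
\bigl(p_b^\top e^{\ii(1-t)\tau G^b}p_a\bigr)\,dt .
\label{eq:duhamel}
\end{equation}
Take $b=a$. The two factors differ from $q_a$ by at most
$C\tau\norm{Gp_a}$ and $C\tau\norm{G^ap_a}$. Also $G^a$ has the law of
$G$, and by \eqref{eq:24},
$\E\norm{Gp_a}^2=\frac1m\sum_bq_b(p_b^\top p_a)^2\le C$. The first claim
now follows from
$\E\,\xi_ah_a=\frac12\E\,\xi_a\bigl(h_a(\xi)-h_a(\xi^a)\bigr)$.

For general $b$, replacing $G^b$ by $G$ changes the second factor in
\eqref{eq:duhamel} by at most $Cm^{-1/2}$. Cauchy--Schwarz and
\eqref{eq:24} therefore give
\[
\sum_b\bigl(h_a(\xi)-h_a(\xi^b)\bigr)^2
\le\frac Cm\Bigl(\log n+\frac1m\cdot m\Bigr).
\]
The function $h_a$ is odd in $\xi$, so it has mean zero, and (T4) gives
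the second claim.
\end{proof}

\begin{lemma}[Nuclear norm]
\label{lem:nuclear}
There is a constant $c_1\in(0,1]$ such that, with probability at least
$1-e^{-17n\log n}$, every $u\in\R^N$ satisfies
\[
\norm{T(u)}_*\ge c_1\norm{u}_1-C\sqrt n\,m^{-1/4}\norm{u}.
\]
\end{lemma}

\begin{proof}
Fix a unit vector $u$. The law of $T(u)$ depends only on the $|u_i|$, so
assume $u_i\ge0$. Put $D_{ij}=\sqrt{2/m}\,u_i|\sin z_{ij}|$ and
$T[\xi]=\sum_aD_a\xi_ap_ap_a^\top$. Thus $T(u)=T[\xi]$, and $T[\cdot]$ is
linear.

Apply Lemma~\ref{lem:test} with $\tau=\eta^2/(2C_1)$. For a typical
sample and large $n$,
\[
\frac1m\sum_j|\sin z_{ij}|\,\bigl(q_{ij}^2-C_1\tau\bigr)
\ge\frac12\cdot\frac{\eta^2}2-C\Delta_i\ge\frac{\eta^2}5 .
\]
For any other sample the left side is at least $-1$. The entries of $u$
on those samples add up to at most $(2n/\sqrt m)^{1/2}$. With
$c_1=\tau\eta^2/5$ we obtain
\[
\mu:=\E\sum_aD_a\xi_ah_a\ge c_1\norm{u}_1-C\sqrt n\,m^{-1/4},\qquad
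\kappa^2:=\E\sum_aD_a^2h_a^2\le2C_1\frac{\log n}m .
\]

For a level $\Lambda$, let $\mathcal C=\{\xi:\norm{T[\xi]}_*\le\Lambda\}$,
and suppose that $\Pp(\mathcal C)\ge e^{-t}$. Let $\xi^*$ be the point of
$\operatorname{conv}\mathcal C$ nearest to $\xi$. By convexity,
$\norm{T[\xi^*]}_*\le\Lambda$. Since $\norm{\sin(\tau G)}\le1$,
\begin{align*}
\sum_aD_a\xi_ah_a(\xi)
&=\tr\bigl(\sin(\tau G)\,T[\xi^*]\bigr)+\sum_aD_ah_a(\xi)(\xi_a-\xi_a^*)\\
&\le\Lambda+\Bigl(\sum_aD_a^2h_a(\xi)^2\Bigr)^{1/2}\norm{\xi-\xi^*}.
\end{align*}
By (T5) and Jensen's inequality, $\E\norm{\xi-\xi^*}^2\le16t$. Taking
expectations gives $\mu\le\Lambda+4\kappa\sqrt t$. Consequently,
\[
\Pp\bigl(\norm{T(u)}_*\le\mu-4\kappa\sqrt t-1\bigr)<e^{-t}.
\]

Take $t=20n\log n$, so that $\kappa\sqrt t\le C\sqrt n\,m^{-1/4}$. Apply
the bound on an $n^{-2}$-net of the unit sphere with at most
$e^{3n\log n}$ points. It extends to the whole sphere because
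$\norm{T(u)}_*\le C\sqrt{mN}\norm{u}$ for all $u$, and to all of $\R^N$ by
homogeneity.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:point}]
The ex\-cep\-tional events above have total probability at most
$e^{-15n\log n}$. Lemmas~\ref{lem:trace} and~\ref{lem:nuclear} hold for
all $u$, so we may take $u=r$. Since $F=r+y$, we have
$\bar q\inner{r}{F}\ge\eta\norm{r}^2-Y\norm{r}_1$. With $Y=c_1/2$,
inequality \eqref{eq:split} gives
\[
2\Neg(H)\ge\frac{c_1}2\norm{r}_1+\eta\norm{r}^2-C\sqrt n\,m^{-3/50}\norm{r}
\ge\frac{c_1}2\norm{r}_1+\frac\eta2\norm{r}^2-Cnm^{-3/25}.
\]
The claim follows for large $n$, because $3/25>1/10$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:shallow}}

\begin{lemma}[Smoothness]
\label{lem:smooth}
Suppose the phases are affine, $z_i(\theta)=z_i(0)+A_i\theta$, with
$\max_i\norm{A_i}\le C_0$ and $\norm{A}^2\le C_0m$. Suppose also that
$\norm{y}_\infty\le1$. Then $\norm{Dr}\le C\sqrt m$,
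$\norm{\nabla^2f}\le Cm$, and $\norm{\nabla^3f}\le Cm$ everywhere. Both
sides of \eqref{eq:cd} are $Cnm$-Lipschitz in $\theta$.
\end{lemma}

\begin{proof}
We have $|r_i|\le3\sqrt m$. The first three derivatives of $r_i$ in a
direction $s$ are bounded in absolute value by $\sqrt2\norm{A_is}$,
$\sqrt{2/m}\norm{A_is}^2$, and $\sqrt{2/m}\norm{A_is}^3$. The derivative
bounds follow from the product rule and summation over $i$. For the last
claim, use also $|\Neg(H)-\Neg(H')|\le n\norm{H-H'}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shallow}]
Let $X$ have rows $x_i^\top$. By (T1), (T2) and a union bound, the
following event $\mathcal E$ has probability tending to one:
\[
\max_i\bigl|\norm{x_i}^2-1\bigr|\le d^{-1/4},\qquad\norm{X}^2\le Cm,\qquad
\max_{|S|\le d}\norm{X_S}^2\le C\log n .
\]
Fix $W\in\mathcal W$. Restrict the Hessian to perturbations $\Theta$
whose rows lie in $\ker W$. These form a space of dimension $n'=m(d-m)$.
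The restricted Hessian has the form \eqref{eq:hess} with
$A_i\Theta=\Theta x_i^\perp$, where $x_i^\perp$ is the projection of
$x_i$ onto $\ker W$. We apply Proposition~\ref{prop:point} with $n'$ and
$\eta/2$ in place of $n$ and $\eta$.

\emph{Phases.} Since $x_i$ is Gaussian, $z_i=Wx_i+b$ is independent of
$x_i^\perp$. Consider the density of $z_i$ modulo $2\pi$ with respect to
the uniform law. It is at most the sum of the moduli of its Fourier
coefficients, which is
\[
\sum_{k\in\mathbb Z^m}e^{-k^\top WW^\top k/(2d)}
\le\Bigl(\sum_{k\in\mathbb Z}m^{-k^2}\Bigr)^m\le(1+3/m)^m\le e^3 .
\]
We may therefore treat all phases as independent and uniform, at the cost
of a factor $e^{3N}$ in every failure probability.

\emph{Condition \eqref{eq:quad}.} Let $\norm{Q}\le1$. We have
$\phi_i=v\otimes x_i^\perp$ with $v=\sqrt{2/m}\cos z_i$. Given $v$, the
form $\phi_i^\top Q\phi_i$ is quadratic in $x_i^\perp$, with a matrix of
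norm at most $2$. Its conditional mean is $v^\top Q'v$, where $Q'$ is the
partial trace of $Q$ over $\ker W$ divided by $d$, so that
$\norm{Q'}\le1$. Apply (T1) to $x_i^\perp$ and then to $v$. The form lies
within $\frac12m^{-1/5}$ of $\tr Q/(md)$, except with probability
$4\exp(-cm^{3/5})$. Finally, $|\tr Q/(md)-\tr Q/n'|\le m/d\le1/m$.

\emph{The event $\mathcal R$.} Here $\nu=d-m$ and
$\norm{A_S}\le\norm{X_S}$, so $\mathcal E$ gives the first three bounds of
\eqref{eq:reg}. Since $W$ has rank $m$, we have
$\sum_{i\in S}\norm{x_i-x_i^\perp}^2\le m\norm{X_S}^2$. On $\mathcal E$,
the sum in \eqref{eq:reg} is therefore at most
$m(d^{3/4}+Cm\log n)\le n'm^{-1/5}$. So $\mathcal E$ implies $\mathcal R$
for every $W\in\mathcal W$.

\emph{Union bound.} The set $\mathcal W$ contains an $n^{-2}$-net with at
most $(3n^{12})^n\le e^{13n\log n}$ points, and
\[
e^{13n\log n}\cdot e^{3N}\cdot e^{-15n'\log n'}\to0 .
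\]
So, with probability tending to one, $\mathcal E$ holds and the
conclusion of Proposition~\ref{prop:point} holds at every net point. By
\eqref{eq:neg}, the conclusion remains true for the unrestricted Hessian.
Lemma~\ref{lem:smooth}, applied to the maps $\Theta\mapsto\Theta x_i$,
extends it to $\mathcal W$ with an additive error of at most one.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:deep}}

Let $\zeta_\ell(i)\in\R^m$, for $0\le\ell\le B$, be the pre-activations
of layer $\ell$ on sample $i$ at $\theta=0$. We omit $i$ when no
confusion arises. Define linear maps by $L_0=0$ and
\begin{equation}
L_\ell\theta=W_\ell^0\diag(\cos\zeta_{\ell-1})L_{\ell-1}\theta
+\sqrt{2/(Bm)}\;\Theta_\ell\sin\zeta_{\ell-1},\qquad A_i=L_B .
\label{eq:L}
\end{equation}
Let $\Xi_\omega$ collect $W_1^0,\dots,W_B^0$ and all $\zeta_\ell(i)$
modulo $2\pi$. Each value of this collection defines a \emph{limit
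network}, whose last phases are $z_i(\theta)=\zeta_B(i)+A_i\theta$.

\begin{lemma}[High-frequency limit]
\label{lem:limit}
Fix the architecture and the inputs, and let $\omega\to\infty$.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em,itemsep=1pt]
\item $\Xi_\omega$ converges in law to a collection $\Xi$ in which all
coordinates of all $\zeta_\ell(i)$ are independent, uniform, and
independent of the $W_\ell^0$.
\item On the event $\max_\ell\norm{W_\ell^0}\le3$, the last phases of the
true network differ from those of the limit network of $\Xi_\omega$ by
$\mathcal O(1/\omega)$ in $C^3(\{\norm{\theta}\le n^{10}\})$. The implied
constant depends only on $m$ and $B$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Consider the joint characteristic function, with real arguments for
the weights and integer arguments, not all zero, for the phases. It
suffices to show that it tends to zero. We use induction on the highest
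layer $\ell$ with a nonzero integer argument. Choose a neuron $j$ of that
layer whose arguments $(k_i)_{i\le N}$ are not all zero, and integrate
over its row of weights. This row affects no other phase that has a
nonzero argument.

For $\ell=0$, the modulus is at most
$\exp(-\omega^2\norm{\sum_ik_ix_i}^2/2)$, which tends to zero. For
$\ell\ge1$, it is at most
\[
\E\exp\Bigl(-\frac1m\Bigl\|t+\omega\sum_ik_i\sin\zeta_{\ell-1}(i)\Bigr\|^2\Bigr),
\]
where $t$ is the real argument of the row. By induction, the sum
converges in law to a vector that is almost surely nonzero. So this
expectation also tends to zero.

(ii) We show by induction that the pre-activations of layer $\ell\ge1$
equal
$\zeta_\ell+\omega^{-(B-\ell)}\bigl(L_\ell\theta+\mathcal O(1/\omega)\bigr)$
in $C^3$. For $\ell=1$ this is immediate from \eqref{eq:scaling}. If it
holds for $\ell-1<B$, Taylor's theorem gives
\[
a_{\ell-1}=\sin\zeta_{\ell-1}+\omega^{-(B-\ell+1)}
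\bigl(\diag(\cos\zeta_{\ell-1})L_{\ell-1}\theta+\mathcal O(1/\omega)\bigr).
\]
Multiplying by $\omega W_\ell$ from \eqref{eq:scaling} gives the claim for
$\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:deep}]
We first treat the limit network of $\Xi$. With probability tending to
one, every $W_\ell^0$ has norm at most $3$, entries of size at most
$C\sqrt{(\log m)/m}$, and squared column norms $2(1\pm m^{-1/4})$.
Condition on such weights. The $A_i$ are then independent and do not
involve $\zeta_B$. Hence, for each fixed $\theta$, the phases
$\zeta_B(i)+A_i\theta$ are independent, uniform, and independent of the
$A_i$.

\emph{Condition \eqref{eq:quad}.} By the last observation, it suffices to
consider $\theta=0$. Transposing \eqref{eq:L} gives
\begin{equation}
\begin{gathered}
\phi_i=\sqrt{2/(Bm)}\,\bigl(\gamma_\ell(\sin\zeta_{\ell-1})^\top\bigr)_{\ell=1}^B,
\qquad\gamma_\ell=\diag(\cos\zeta_\ell)v_\ell,\\
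v_B=\sqrt{2/m}\,\mathbf 1,\qquad v_{\ell-1}=(W_\ell^0)^\top\gamma_\ell .
\end{gathered}
\label{eq:backprop}
\end{equation}
The vectors $\phi_i$, $\gamma_\ell$ and $v_\ell$ all have norm at most
$C$.

Blocks $\ell<\ell'$ of $\phi_i$ are uncorrelated, because
$\sin\zeta_{\ell-1}$ is centered and independent of the other factors.
Within a block, $\sin\zeta_{\ell-1}$ has covariance $I/2$ and is
independent of $\gamma_\ell$, whose coordinates are uncorrelated.
Moreover, $\E\gamma_{B,j}^2=1/m$ and
\[
\E\gamma_{\ell-1,j}^2=\tfrac12\sum_{j'}(W_\ell^0)_{j'j}^2\,\E\gamma_{\ell,j'}^2 .
\]
So $\E\phi_i\phi_i^\top$ is diagonal, with entries $(1\pm Cm^{-1/4})/n$.
For $\norm{Q}\le1$, the mean of $\phi_i^\top Q\phi_i$ is therefore within
$Cm^{-1/4}$ of $\tr Q/n$.

Given $v_\ell$, each coordinate of $v_{\ell-1}$ is a linear combination
of independent cosines, with squared coefficients adding up to at most
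$C(\log m)/m$. By Hoeffding's inequality,
$\max_\ell\norm{v_\ell}_\infty\le m^{-1/3}$ except with probability
$Cm\exp(-cm^{1/3}/\log m)$.

Now reveal $\zeta_B,\zeta_{B-1},\dots,\zeta_0$ in turn, and consider the
Doob martingale of $\phi_i^\top Q\phi_i$. The higher layers determine
$v_\ell$. By \eqref{eq:backprop}, the form is
$C(\norm{v_\ell}_\infty+m^{-1/2})$-Lipschitz in $\zeta_\ell$, whatever
the lower layers are. So is its average over the lower layers. When
$\norm{v_\ell}_\infty\le m^{-1/3}$, (T3) shows that the corresponding
increment exceeds $m^{-1/5}/(2B+2)$ in absolute value with probability at
most $2\exp(-cm^{4/15})$. Since $4/15>1/4$, condition \eqref{eq:quad}
holds for large $m$.

\emph{The event $\mathcal R$.} By \eqref{eq:L},
$\norm{A_i\theta}\le Cm^{-1/2}\sum_\ell\norm{\Theta_\ell\sin\zeta_{\ell-1}(i)}$.
Hence $\norm{A_S}$ is at most $Cm^{-1/2}$ times the largest norm of the
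matrices $(\sin\zeta_\ell(i))_{i\in S}$, $0\le\ell<B$. These have
independent centered entries bounded by one, so (T2) and a union bound
over $S$ give the first three bounds of \eqref{eq:reg}.

The row $A_{ij}$ is given by \eqref{eq:backprop} with $\gamma_B$ replaced
by the $j$th unit vector. Under the unconditioned law of $\Xi$, the
vector $\gamma_\ell$ is independent of $W_\ell^0$ and $\zeta_{\ell-1}$. So
$\norm{\gamma_{\ell-1}}^2/\norm{\gamma_\ell}^2$ is an average of $m$
independent copies of $2g^2\cos^2\zeta$, with $g$ standard normal and
$\zeta$ uniform. These have mean one. By (T1), applied also to
$\frac2m\norm{\sin\zeta_\ell}^2$, all $\norm{A_{ij}}^2$ equal
$1\pm Cm^{-1/4}$ with probability tending to one. Thus
$\Pp(\mathcal R)\to1$, and $\mathcal R$ does not depend on $\theta$.

\emph{Conclusion.} Apply Proposition~\ref{prop:point} on an $n^{-2}$-net
of the ball $\norm{\theta}\le n^{10}$ with at most $e^{13n\log n}$ points,
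and then apply Lemma~\ref{lem:smooth}. With probability $1-o(1)$, the
limit network satisfies \eqref{eq:cd} strictly, with additive term
$\frac34nm^{-1/10}$, for all $\theta$ in the ball and all
$y\in[-Y,Y]^N$.

These pairs $(\theta,y)$ form a compact set. The values of $\Xi$ that
have this property and satisfy $\max_\ell\norm{W_\ell^0}<3$ therefore
form an open set. By Lemma~\ref{lem:limit}(i) and the portmanteau
theorem, $\Xi_\omega$ lies in this set with probability $1-o(1)$ once
$\omega$ is large enough. Lemma~\ref{lem:limit}(ii) transfers the
inequality to the true network, using the remaining
$\frac14nm^{-1/10}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:alg}}

\begin{proof}
\emph{Initial loss.} For independent uniform phases, the outputs $F_i$
are independent and sub-Gaussian with variance proxy $2$. So
$\norm{F}^2\le Cn$ except with probability $e^{-4n}$.

In the shallow model, (T2) shows that, with probability tending to one,
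the singular values of $\theta_0$ lie between $\omega\sqrt d/2$ and
$2\omega\sqrt d$. Then $\theta_0\in\mathcal W$, and the density bound
$e^{3N}$ gives $f(\theta_0)\le Cn$ with probability tending to one.

In the deep model, the same bound holds for the limit network. The
transfer argument in the proof of Theorem~\ref{thm:deep} carries it over
to the true network. That argument also carries over the derivative
bounds of Lemma~\ref{lem:smooth} on the ball $\norm{\theta}\le n^{10}$.

\emph{Confinement.} The algorithm never increases $f_\eps$, and $f\ge0$.
Every iterate therefore satisfies
\[
\norm{\theta-\theta_0}\le\sqrt{2f(\theta_0)/\eps}\le C\sqrt n\,m^{1/20}.
\]
In the deep model it lies in the ball. In the shallow model its smallest
singular value is at least
$\sqrt d\,(m/2-Cm^{11/20})\ge\sqrt{2d\log m}$, so it lies in $\mathcal W$.

\emph{Number of steps.} Let $L=Cm$ be the bound on $\nabla^3f$ from
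Lemma~\ref{lem:smooth}. At an iterate, $\norm{g}\le C\sqrt{mn}$ and
$\norm{H}\le Cm$. Since $M\ge1$ and $\mathcal M(s)\le0$, every trial step
has $\norm{s}\le Cn$, so the bound $L$ is valid along it. A trial with
$M\ge L$ satisfies $f_\eps(\theta+s)\le f_\eps(\theta)+\mathcal M(s)$ and
is accepted. Hence $M\le2L$ throughout.

By \eqref{eq:cubic} and the choice of $V$, every step has
$\norm{s}\ge\eps/M$. An accepted step therefore decreases $f_\eps$ by at
least $\eps^3/(120M^2)\ge c\eps^3/m^2$. There are
$\mathcal O(nm^2\eps^{-3})$ accepted steps, and the number of rejected
trials exceeds their number by at most $\log_2(2L)$.

\emph{Error.} At termination, $\nabla^2f=H-\eps I\succeq-2\eps I$. Apply
\eqref{eq:sosp} with $\lambda=2\eps$ and use $m^{-1/10}\le\eps$.
\end{proof}

\section{Deferred Remarks}

\begin{remark}[Pixel grids]
\label{rem:grid}
The deep results hold for arbitrary distinct inputs if one more frozen
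layer $x\mapsto\sin(\omega W_{-1}x+b_{-1})$ is placed in front, with
standard Gaussian weights and uniform biases. Only the case $\ell=0$ of
Lemma~\ref{lem:limit}(i) changes. For one neuron $(w,b)$ of the new
layer, it suffices that $\sum_ik_i\sin(\omega\inner{w}{x_i}+b)$ has an
almost surely nonzero limit in law. Its Fourier coefficients show that
the vector $(\omega\inner{w}{x_i})_i$ modulo $2\pi$ converges in law to
the Haar measure of the torus obtained as the closure of
$\{(\inner{v}{x_i})_i:v\in\R^d\}$. The coordinate characters
$e^{\ii t_i}$ of this torus are distinct, because the $x_i$ are. So
$\sum_ik_ie^{\ii t_i}$ is a nonzero analytic function on it and vanishes
on a null set. The claim follows because $b$ is uniform.
\end{remark}

\begin{remark}[The threshold]
If $N>n$, the outputs of the network form the image of a smooth map from
$\R^n$ to $\R^N$, which is a null set. In this sense $N/n=1$ is the
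interpolation threshold. Our proof uses $N<n$ through the kernel of the
Jacobian. We do not prove that \eqref{eq:cd} fails above the threshold.
\end{remark}

\end{document}
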